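# How few edges does it take to recover a hierarchy of communities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical community detection asks for the tree that organizes the communities of a network. Dreveton, Kuroda, Grossglauser and Thiran proved that average linkage recovers the tree of a hierarchical stochastic block model when the number of communities is fixed, all edge probabilities share one scale, and the average degree diverges. We remove these three restrictions with a modified bottom-up algorithm. It handles up to $N^{1-\alpha}$ communities on $N$ nodes, arbitrary scales at the internal vertices of the tree, and large constant degree. It may start from a clustering in which an adversary has misplaced a small constant fraction of every community. For a fixed number of communities, our condition on the separation between levels is necessary and sufficient. For balanced trees of growing depth, we determine the information-theoretic threshold for tree recovery, including its constant. It is the same as if the communities were known.

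## 1 Introduction

The communities of a network are often nested: small groups form larger ones, which form larger ones still. A rooted tree describes this structure. *Top-down* algorithms build the tree by splitting the network recursively. *Bottom-up* algorithms first find the smallest communities, called primitive, and then merge them.

The standard benchmark is the *hierarchical stochastic block model* (HSBM). Its primitive communities are the leaves of a binary tree, and two nodes are linked with a probability $p(u)$ attached to the lowest common ancestor $u$ of their communities. Dreveton, Kuroda, Grossglauser and Thiran [DKGT, Theorem 1] showed that average linkage recovers the tree from any almost exact estimate of the primitive communities. They assume that the tree is fixed, that $p(u)=a(u)\delta_N$ for constants $a(u)$, and that $N\delta_N\to\infty$.

These assumptions ask for much more signal than an observer who knows the communities would need. For an internal vertex $v$ with parent $v^-$ and children $v0,v1$, let

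$$J(v)=|C_{v0}|\,|C_{v1}|\Big(\sqrt{p(v)}-\sqrt{p(v^-)}\Big)^2,\qquad J=\min_v J(v), \tag{1}$$

where $C_u$ is the set of nodes below $u$. With known communities, a fixed tree can be recovered as soon as $J\to\infty$. The hypotheses of [DKGT, Theorem 1] force $J/N\to\infty$. The obstacle is that a misclassified node brings its edges with it, and these edges can far outnumber those that carry information about the tree.

We first show that this obstacle can be removed. We give each node a signed weight whose mean is almost zero when the node is misclassified. Linkage with these weights recovers a tree of any shape with $K\le N^{1-\alpha}$ leaves, provided that $J\to\infty$ and $J\ge300\log K$. The average degree may be a large constant, and the errors in the initial clustering may be adversarial. Under a condition of Kesten–Stigum type, the initial clustering can also be computed in polynomial time.

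We then find the sharp threshold for balanced trees. The value of $J(v)$ at depth $q$ must diverge and must exceed $(q\log2)/2$. Below this threshold no algorithm succeeds, even if it is given the primitive communities.

Section 2 describes the algorithms. Section 3 defines the model and treats arbitrary trees, and Section 4 gives the sharp threshold. Section 5 discusses earlier work. All proofs are in the appendices.

**Notations.** The graph $G$ has node set $V=[N]$ and adjacency matrix $A$, and $G[U]$ is the subgraph induced by $U$. For disjoint sets, $\rho(U,U')=\sum_{i\in U,j\in U'}A_{ij}/(|U||U'|)$ is the edge density. We say *nodes* for the graph and *vertices* for the tree. The leaves below a vertex $u$ form the set $\mathcal L_u$. We write $\|\cdot\|$ for the operator norm and *whp* for "with probability tending to one".

The *$k$-closure* of a set of nodes is obtained by repeatedly adding any node with at least $k$ neighbors in the current set. The *$k$-core* of a set is its largest subset that induces minimum degree at least $k$. Its *degeneracy* is the largest $k$ for which the $k$-core is nonempty.

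## 2 Bottom-up Detection with Calibrated Weights

The input is the graph and a family $\widehat{\mathcal C}=(\widehat C_a)$ of $K$ estimated primitive communities.

### 2.1 Weighting the Nodes

Algorithm 1 uses the input only to locate three small *anchors* in each community. It then labels the other nodes three times, using disjoint sets of edges. The joint table of the labels reveals their confusion matrices, and the weights come from the inverses of these matrices.

**Algorithm 1 (Calibration).** The parameters are $\gamma,\sigma>0$.

1. Place each node independently in one of $R^1,R^2,R^3,Q$, with probability $\gamma$ each, and otherwise in $V'$.
2. For each $r\in\{1,2,3\}$ and each $a$, work inside $G[R^r]$.
   - Let $\hat\mu$ be the median degree of $G[\widehat C_a\cap R^r]$.
   - Let $X$ be the $(1-9\sigma)\hat\mu$-closure of $\widehat C_a\cap R^r$.
   - Let $k^r_a$ be $1-4\sigma$ times the degeneracy of $X$. The anchor $S^r_a$ is the $k_a^r$-core of $X$.
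3. For $i\in Q\cup V'$, set $y_i^r=a$ if $a$ is the only index for which $i$ has at least $k_a^r$ neighbors in $S_a^r$. Otherwise leave $y^r_i$ undefined.
4. Form the $K\times K$ tables
$$T_{bc}=\#\{i\in Q:(y^1_i,y^2_i)=(b,c)\},\qquad (T_a)_{bc}=\#\{i\in Q:(y^1_i,y^2_i,y^3_i)=(b,c,a)\}.$$
Row $a$ of $W^1$ is row $a$ of $(T_aT^{-1})^{\lceil\log N\rceil}$, divided by its $a$-th entry. Define $W^2$ in the same way from the transposed tables.
5. If $i\in V'$ has labels $(y^1_i,y^2_i,y^3_i)=(b,c,a)$, set $\omega_i=W^1_{ab}W^2_{ac}$. All other nodes have weight zero.

If some step cannot be carried out, the output is arbitrary. For disjoint sets $B,B'$ of indices, the *calibrated size* and *calibrated density* are

$$\hat n(B)=\sum_{i:\,y^3_i\in B}\omega_i,\qquad \hat\rho(B,B')=\frac1{\hat n(B)\hat n(B')}\sum_{i:\,y^3_i\in B}\ \sum_{j:\,y^3_j\in B'}\omega_i\omega_jA_{ij}.$$

### 2.2 Merging the Communities

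In an unbalanced tree, densities between small clusters are noisier than densities between large ones. We therefore merge according to a lower confidence bound.

**Algorithm 2 (Calibrated linkage).** Run Algorithm 1. Starting from the $K$ singletons, repeatedly merge the two clusters that maximize

$$\operatorname{score}(B,B')=\sqrt{\max\{\hat\rho(B,B'),0\}}-8\sqrt{\frac{\log K}{\hat n(B)\hat n(B')}}.$$

Return the tree of merges.

When the tree is known to be balanced, a whole level can be built at once.

**Algorithm 3 (Calibrated matching).** Run Algorithm 1. Starting from the $K$ singletons, find a perfect matching of the current clusters with maximum total $\hat\rho$, merge the matched pairs, and repeat.

All three algorithms run in polynomial time.

## 3 Tree Recovery from Noisy Communities

### 3.1 Hierarchical Stochastic Block Model

**Definition 1.** Let $\mathcal T$ be a rooted binary tree with $K\ge3$ leaves, and let $(C_a)$ be a partition of $V$ indexed by the leaves. Let $p:\mathcal T\to(0,1]$ increase strictly from parent to child. In the HSBM, nodes $i\in C_a$ and $j\in C_b$ are linked independently with probability $p_{ab}$, where $p_{vw}=p(\operatorname{lca}(v,w))$.

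Everything may depend on $N$. Random community labels, as in [DKGT], are covered by conditioning on them. We set $C_u=\bigcup_{a\in\mathcal L_u}C_a$ and

$$n=\min_a|C_a|,\qquad p_*=\max_ap(a),\qquad \nu=np_*.$$

**Assumption 1 (Primitive communities).** For constants $\alpha\in(0,1)$ and $\kappa\ge2$, we have $n\ge N^\alpha$, and every leaf $a$ satisfies

$$|C_a|\le\kappa n,\qquad p(a)\ge p_*/\kappa,\qquad p(a^-)\le(1-1/\kappa)\,p(a).$$

Thus $\nu$ is the order of the degree inside a primitive community. We always run the algorithms with $\sigma=1/(100\kappa)$.

The *spread* $\theta$ of the model is the smallest number $\theta\ge1$ such that

$$\sum_b\Big(\frac{p_{ab}}{2p_*}\Big)^\theta\le1\qquad\text{for every leaf }a .$$

**Assumption 2 (Degree).** We have $\nu\ge\Lambda\theta$, where $\Lambda$ is a constant specified in each theorem.

We always have $\theta\le\log_2K$. Moreover, if $\bar\nu\ge\max_a\sum_b|C_b|p_{ab}$ is a bound on the expected degrees, then

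$$\theta\le\max\{1,\log_2(\bar\nu/\nu)\}. \tag{2}$$

So a large constant $\nu$ is enough when $K$ is fixed. It is also enough for any $K$ when a constant fraction of each node's expected degree lies in its own community.

### 3.2 Recovery of Arbitrary Trees

The input is *$\varepsilon$-accurate* if it can be indexed by the leaves so that $|\widehat C_a\triangle C_a|\le\varepsilon n$ for every $a$. This indexing is unique when $\varepsilon<1$. An algorithm *recovers* $\mathcal T$ if, under this indexing, it returns $\mathcal T$ up to the order of children. Recall $J$ from (1), where the minimum is over the internal vertices other than the root.

**Theorem 1.** *For all $\alpha,\kappa$ there are constants $\gamma,\varepsilon,\Lambda>0$ with the following property. Suppose that Assumptions 1 and 2 hold and that*

$$J\to\infty\qquad\text{and}\qquad J\ge300\log K .$$

*Then whp Algorithm 2 recovers $\mathcal T$ from every $\varepsilon$-accurate input.*

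We prove Theorem 1 in Appendix A.1. The conclusion holds for all inputs simultaneously, so the input may depend arbitrarily on the graph.

Every model covered by [DKGT, Theorem 1] satisfies these hypotheses for some $\kappa$, and an almost exact estimator is then whp $\varepsilon$-accurate. Even for fixed $K$, the range is much larger:

- If all probabilities have order $\delta_N$, the gaps $p(v)-p(v^-)$ at internal vertices need only be $\gg\sqrt{\delta_N}/N$, rather than of order $\delta_N$.
- If consecutive probabilities differ by a constant factor, it suffices that the expected number of edges between $C_{v0}$ and $C_{v1}$ diverges, however slowly.

For fixed $K$ the condition cannot be weakened.

**Proposition 1.** *Suppose that Assumption 1 holds, $\nu\ge1$, $p_*\le1/2$, and both $K$ and $J$ are bounded. There is a second HSBM with the same primitive communities and a different tree, satisfying Assumption 1 with $2\kappa$ and having a value of $J$ of the same order, such that no estimator recovers the tree whp in both models. This holds even if the primitive communities are given.*

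The proof is in Appendix A.3. The next example shows that Theorem 1 requires a change of algorithm.

**Example 1.** Take three communities $a,b,c$ of equal size, each with internal probability $p_*\ge1/N$. Let $p_{ac}=p_{bc}<p_{ab}\le p_*/2$, with $p_{ab}-p_{ac}=o(p_*)$. Move a random fraction $\varepsilon_N$ of $C_c$ into $\widehat C_a$. The mean of $\rho(\widehat C_a,\widehat C_c)$ is then at least $p_{ac}+\varepsilon_Np_*/4$, and the mean of $\rho(\widehat C_a,\widehat C_b)$ is at most $p_{ab}$. Both fluctuate by $O(p_*/\sqrt N)$. If $\varepsilon_N\to0$ slowly enough, the input is almost exact, but whp the first merge of average linkage is wrong.

Theorem 1 rests on the following result. It says that calibrated densities differ from the densities between the true communities by only a small fraction of the sampling noise. We write $\hat n(v)$ and $\hat\rho(v,w)$ for $\hat n(\mathcal L_v)$ and $\hat\rho(\mathcal L_v,\mathcal L_w)$.

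**Theorem 2.** *For all $\alpha,\kappa$ and $\eta\in(0,1)$ there are $\gamma,\varepsilon,\Lambda>0$ such that, under Assumptions 1 and 2, there is an event $\mathcal E$ of probability $1-o(1)$ with the following properties for large $N$.*

*(i) On $\mathcal E$, Algorithm 1 returns the same labels and weights for every $\varepsilon$-accurate input, and $|\hat n(v)-|C_v||\le\eta|C_v|$ for every vertex $v$.*

*(ii) Let $C_v,C_w$ be disjoint, $m=|C_v||C_w|$, $1\le L\le\log^2N$, and $\Delta=\sqrt{p_{vw}L/m}+L/m$. The probability that $\mathcal E$ holds and one of the inequalities*

$$|\hat\rho(v,w)-\rho(C_v,C_w)|\le\eta\Delta,\qquad|\rho(C_v,C_w)-p_{vw}|\le2\Delta$$

*fails is at most $7e^{-L}$.*

We prove Theorem 2 in Appendix A.2.

### 3.3 Finding the Primitive Communities

Like [DKGT, Theorem 1], Theorem 1 takes an initial clustering as input. One can be computed under a condition of Kesten–Stigum type, with no further restriction on $K$.

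**Proposition 2.** *For all $\alpha,\kappa,\Lambda$ and $\varepsilon\in(0,1)$ there is a constant $\Lambda'$ with the following property. If Assumption 1 holds and $\nu^2\ge\Lambda'\bar\nu$, then Assumption 2 holds. Moreover, a polynomial-time algorithm that is given $G$ and $\bar\nu$, but not $K$, returns whp an $\varepsilon$-accurate input.*

The proof is in Appendix A.4.

## 4 The Sharp Threshold for Balanced Trees

In the *binary tree stochastic block model* (BTSBM), the tree is complete of depth $d\ge2$, and $p(u)=p_q$ for every vertex $u$ of depth $q$. Each node chooses one of the $K=2^d$ leaves uniformly and independently. For $1\le q\le d-1$, let

$$J_q=\Big(\frac N{2^{q+1}}\Big)^2\big(\sqrt{p_q}-\sqrt{p_{q-1}}\big)^2,\qquad\text{and set}\qquad\Gamma=\min_q\frac{2J_q}{q\log2}.$$

**Theorem 3.** *Consider a BTSBM with $K\le N^{1-\alpha}$, $p_d=o(1)$ and $p_{d-1}\le(1-1/\kappa)p_d$.*

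*(i) If $\liminf\Gamma<1$ or $\liminf\min_qJ_q<\infty$, then no estimator recovers $\mathcal T$ whp, even if it is given the unordered partition into primitive communities.*

*(ii) For each $\delta>0$ there are $\gamma,\varepsilon,\Lambda>0$, depending only on $\alpha,\kappa,\delta$, with the following property. If $Np_d/K\ge\Lambda\theta$, $\Gamma\ge1+\delta$ and $\min_qJ_q\to\infty$, then whp Algorithm 3 recovers $\mathcal T$ from every $\varepsilon$-accurate input.*

We prove Theorem 3 in Appendix B. Taking $q=d-1$ in part (i) shows that the factor $\log K$ in Theorem 1 is necessary: its constant cannot be lowered below $1/2$.

**Example 2.** Let $p_q=p_d\beta^{d-q}$ for a fixed $\beta\in(0,1)$, as in several experiments of [DKGT]. Then $\theta\le\max\{1,\log3/\log(1/\beta)\}$ at every depth, and

$$J_q=\tfrac14(1-\sqrt\beta)^2\,N^2p_0\,(4\beta)^{-q}.$$

Suppose that $Np_d/K$ exceeds a large constant and that an accurate input is available. If $\beta<1/4$, then $J_q$ grows geometrically in $q$. If $\beta\ge1/4$, then $N^2p_0$ and all the $J_q$ are at least of order $N/K\gg\log K$. In both cases, *the tree can be recovered if and only if $N^2p_0\to\infty$.*

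When $\beta<1/2$ we may take $\bar\nu=O(\nu)$, so Proposition 2 supplies the input. The threshold is then attained from the graph alone, in polynomial time, at constant average degree, with up to $N^{1-\alpha}$ communities. In this regime a constant fraction of the nodes are isolated, so almost exact recovery is impossible.

## 5 Discussion

### 5.1 Previous Work on Tree Recovery

The closest work is [DKGT]. Its authors observe that $N^{-2}$ is the natural scale for the probabilities between communities. Their appendix reaches this scale for labels that are exact, or that are independent of the graph and have a suitably structured confusion matrix.

Their Theorem 2 treats a fixed BTSBM of bounded degree. It assumes that the confusion between two communities depends only on the depth of their common ancestor, and does so monotonically. We need no structure in the errors. However, we need the error rate to be small and the degree to be large, so that theorem is not contained in ours.

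Most other guarantees recover the node labels along with the tree, and therefore need denser graphs. Cohen-Addad, Kanade and Mallmann-Trenn [CKM17] need polynomial degree. Li et al. [LLB+22], who allow $K$ to grow, and Fang and Rohe [FR23] need polylogarithmic degree. Lei, Li and Lou [LLL20] allow several scales at logarithmic degree, but their gap condition requires $J$ to be at least of order $N\log N$ for a fixed tree. At constant degree, Abbe, Li and Sly [ALS23] consistently estimate the part of a fixed graphon that lies above the Kesten–Stigum threshold. Consistency alone does not resolve the vanishing gaps considered here.

### 5.2 Previous Work on the Techniques

Identifying a latent class model from three conditionally independent views by diagonalization is classical; see Chang [Cha96], and Anandkumar et al. [AGHK14] for block models. Inverting a confusion matrix to remove bias is also standard [NDRT13]. We multiply two estimated corrections so that their errors multiply, as in doubly robust estimation.

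Arguments that combine cores with the sparsity of small sets go back to Alon and Kahale [AK97] and Coja-Oghlan [Coj10]. The union bound over alternating cycles is the usual one for planted matchings [MMX, DWXY]. Proposition 2 combines the spectral estimates of Benaych-Georges, Bordenave and Knowles [BBK20] with the rounding algorithm of Sinop [Sin16].

The main new step is to build anchors that do not depend on the input, and whose contamination from each part of the tree is bounded at the scale of that part. This is what makes the three-view correction accurate at all scales at once.

## 6 Conclusion

Once the primitive communities can be found up to a small constant error, the remaining errors cost essentially nothing for tree recovery. A bottom-up algorithm then matches an observer who knows the communities, both for fixed trees and for balanced trees of growing depth.

The constant $\Lambda$ is large and the algorithms need a bound on $\kappa$, so we make no claim about practical performance or about degrees near the Kesten–Stigum threshold. For trees of unknown shape with $K\to\infty$, the best constant in front of $\log K$ remains open.

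## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 1

Apply Theorem 2 with $\eta=1/8$, and write $\hat\rho_+=\max\{\hat\rho,0\}$. For nonnegative numbers, $|x^2-y^2|\le3(yt+t^2)$ implies $|x-y|\le4t$, because $x+y\ge\max\{y,|x-y|\}$. The two inequalities of Theorem 2(ii) therefore give

$$\big|\sqrt{\hat\rho_+(v,w)}-\sqrt{p_{vw}}\big|\le4\sqrt{L/m}. \tag{3}$$

There are at most $2K^2$ pairs $v,w$, so (3) holds for all of them with probability at least $1-14K^2e^{-L}-o(1)$. We claim that whp

$$\operatorname{score}(x0,x1)>\operatorname{score}(v,w)\quad\text{whenever $x$ is an internal vertex strictly below }\operatorname{lca}(v,w). \tag{4}$$

By passing to subsequences, it suffices to treat two cases.

If $K\to\infty$, take $L=3\log K$. The error in (3) is at most $7\sqrt{\log K/m}$. By Theorem 2(i), the penalty in the score lies between $7\sqrt{\log K/m}$ and $10\sqrt{\log K/m}$. Hence

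$$\sqrt{p_{vw}}-17\sqrt{\log K/m}\le\operatorname{score}(v,w)\le\sqrt{p_{vw}}.$$

Since $J(x)>17^2\log K$, we get $\operatorname{score}(x0,x1)>\sqrt{p(x^-)}$, which gives (4).

If $K$ is bounded, take $L=\min\{\sqrt J,\log N\}$. Every score is within $O(\sqrt L/N)$ of $\sqrt{p_{vw}}$, while every gap $\sqrt{p(x)}-\sqrt{p(x^-)}$ is at least $\sqrt J/N$. Again (4) follows.

Now suppose inductively that every current cluster is of the form $\mathcal L_v$. Let $v,w$ be current clusters that are not siblings. Some child of $\operatorname{lca}(v,w)$ is then a union of at least two current clusters. The deepest of these clusters has a sibling that is also a current cluster. By (4), this sibling pair has a higher score than $(v,w)$. So only siblings are merged, and the output is $\mathcal T$. ∎

### A.2 Proof of Theorem 2

We choose $\gamma$ small in terms of $\eta$, and set $\varepsilon=\min\{\sigma\gamma/(1000\kappa),\alpha/200\}$. We then take $\Lambda$ large in terms of all these constants, and finally $N$ large. Note that $\nu\ge\Lambda$. Put

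$$s=4+\frac{16}\alpha,\qquad\phi(u)=\Big(\frac{p(u)}{2p_*}\Big)^\theta,\qquad\psi(u)=\Big(\frac{\phi(u)}\nu\Big)^4,$$

and write $\phi_{ab},\psi_{ab}$ for the values at $\operatorname{lca}(a,b)$. The definition of $\theta$ gives

$$\sum_b\phi_{ab}\le1,\qquad\sum_b\psi_{ab}\le\nu^{-4},\qquad|\mathcal L_u|\le\frac1{\phi(u)},\qquad\phi(u)\le\frac{p(u)}{2p_*}. \tag{5}$$

Let $P_{ij}=p_{ab}$ for $i\in C_a$ and $j\in C_b$. Whp, each of $R^1,R^2,R^3,Q$ contains between $\frac34\gamma|C_a|$ and $\frac54\gamma|C_a|$ nodes of each $C_a$. We condition on such a split.

We use the following fact several times.

**Counting bound.** *Let $X$ be a sum of independent indicators with $\mathbb EX\le ny^s$, where $y\le1/2$. With probability at least $1-N^{-4}$ we have $X\le ny$, and also $X=0$ if $y\le n^{-1/4}$.*

Indeed, if $y\le n^{-1/4}$, then $\mathbb EX\le n^{1-s/4}\le N^{-4}$. Otherwise Chernoff's bound gives $\mathbb P(X\ge ny)\le(ey^{s-1})^{ny}\le2^{-n^{3/4}}$.

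#### A.2.1 Two Lemmas

Run Algorithm 1 with the true communities as input. Let $M^r_{ab}$ be the probability, given $G[R^r]$, that a node $i\in C_b\cap(Q\cup V')$ receives the label $y_i^r=a$. Given the three graphs $G[R^r]$, all the labels $y_i^r$ are independent, since they use disjoint sets of edges.

**Lemma 1.** *For each $r$ there is an event of probability $1-o(1)$, determined by $G[R^r]$, on which the pairs $(S^r_a,k^r_a)$ are the same for all $\varepsilon$-accurate inputs, and*

$$M^r_{ab}\le\psi_{ab}^{s+1}\quad(a\ne b),\qquad M^r_{bb}\ge1-1/\nu .$$

**Lemma 2.** *Condition on graphs $G[R^r]$ in the events of Lemma 1. Whp, for $r=1,2$ and all $a\ne b$,*

$$W^r_{aa}=1,\qquad|W^r_{ab}|\le1,\qquad|(W^rM^r)_{ab}|\le n^{-1/3}.$$

#### A.2.2 Proof of Theorem 2 from the Lemmas

For $a\ne b$, let $N_{ab}$ be the number of nodes of $C_b\cap V'$ with $y^3_i=a$, and let $F_{ab}$ be their total weight. On the events of Lemma 1, $N_{ab}$ has conditional mean at most $\kappa n\psi_{ab}^{s+1}\le n\psi_{ab}^s$. The number of nodes of $C_a\cap V'$ whose three labels are not all $a$ has mean at most $3\kappa n/\nu\le n\varepsilon^s$. By the counting bound, whp for all $a\neq b$:

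- $N_{ab}\le n\psi_{ab}$, and $N_{ab}=0$ if $\psi_{ab}\le n^{-1/4}$;
- all but $\varepsilon n$ nodes of $C_a\cap V'$ have three labels equal to $a$, and hence weight $1$.

Let $\mathcal E$ be the intersection of all the events so far. It is determined by the split and by the edges that touch $R^1\cup R^2\cup R^3$. In particular, it does not depend on the edges inside $V'$.

Fix $v,w$. Let $f_i=\omega_i\mathbb 1\{y^3_i\in\mathcal L_v\}$ and $f_i^*=\mathbb 1\{i\in C_v\cap V'\}$, and define $g,g^*$ likewise from $w$. On $\mathcal E$ we have $|f_i|\le1$, and $f_i\ne f_i^*$ for at most $2\varepsilon|C_v|$ nodes. Hence $|\hat n(v)-|C_v||\le6\gamma|C_v|$. With Lemma 1, this proves (i).

Let $u=\operatorname{lca}(v,w)$, with $C_v\subseteq C_{u0}$ and $C_w\subseteq C_{u1}$. Call a pair of leaves $(a,b)$ *crossing* if $a\in\mathcal L_v$ and $b\notin\mathcal L_{u0}$, or if $a\in\mathcal L_w$ and $b\notin\mathcal L_{u1}$. Such pairs have $\phi_{ab}\le\phi(u)$. So (5) gives, on $\mathcal E$,

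$$\sum_{\text{crossing}}\psi_{ab}\le\nu^{-4}\phi(u)^3|\mathcal L_u|\le\nu^{-4}\phi(u)^2,\qquad|\operatorname{supp}f|,\ |\operatorname{supp}g|\le\frac{2\kappa n}{\phi(u)}. \tag{6}$$

Put $\hat m=\hat n(v)\hat n(w)$, $Z=\hat m\,(\hat\rho(v,w)-p(u))$ and $Z^*=m\,(\rho(C_v,C_w)-p(u))$. Then $Z-Z^*=E_1+E_2-E_3$, where

$$E_1=\sum_{i,j}f_ig_j\big(P_{ij}-p(u)\big),\qquad E_2=\sum_{i,j}(f_ig_j-f_i^*g_j^*)(A_{ij}-P_{ij}),$$

and $E_3$ is the sum of $A_{ij}-p(u)$ over the pairs in $C_v\times C_w$ that are not inside $V'$. There are no diagonal terms, because $f_ig_i=f_i^*g_i^*=0$.

*The bias $E_1$.* Condition on the graphs $G[R^r]$ and on the labels of $Q$, in the events of Lemmas 1 and 2. Then $F_{ab}$ is a sum of independent terms bounded by $1$, with variance at most $n\psi_{ab}^s$. By the independence of the three labels,

$$|\mathbb EF_{ab}|=|C_b\cap V'|\,M^3_{ab}\,\big|(W^1M^1)_{ab}(W^2M^2)_{ab}\big|\le n^{1/3}\psi_{ab}^s\le\tfrac12\psi_{ab}\sqrt n .$$

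If $\psi_{ab}\le n^{-1/4}$, then $F_{ab}=0$ on $\mathcal E$. Otherwise Bernstein's inequality gives

$$\mathbb P\big(|F_{ab}|>\psi_{ab}\sqrt{nL}\big)\le2\exp\big(-L\psi_{ab}^{2-s}/16\big)+2\exp\big(-n^{1/4}/8\big).$$

The first term is at most $\psi_{ab}e^{-L}$. By (6) and $L\le\log^2N$, these probabilities sum to at most $e^{-L}$ over the crossing pairs.

Group the sum defining $E_1$ by the communities of $i$ and $j$. The terms with $i\in C_{u0}$ and $j\in C_{u1}$ vanish. On $\mathcal E$, outside the exceptional event just bounded, (6) therefore gives

$$|E_1|\le p_*\frac{2\kappa n}{\phi(u)}\sum_{\text{crossing}}|F_{ab}|\le2\kappa\nu^{-3}\phi(u)\sqrt{nL}\le\frac\eta8m\Delta .$$

The last step uses $mp(u)\ge2n\nu\phi(u)\ge n\phi(u)^2$.

*The noise terms $E_2$ and $E_3$.* Given the edges that touch $R^1\cup R^2\cup R^3$, the term $E_2$ is a sum of independent centered Bernoulli variables, one per unordered pair, with coefficients bounded by $2$. Let $\Sigma$ be the sum of $P_{ij}$ over the pairs with a nonzero coefficient.

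On $\mathcal E$ there are at most $6\varepsilon m$ such pairs, and those in $C_{u0}\times C_{u1}$ have $P_{ij}=p(u)$. Each of the others has $f_ig_j\ne0$ and contains a node counted by $N_{ab}$ for some crossing $(a,b)$. By (5) and (6),

$$\Sigma\le6\varepsilon mp(u)+p_*\frac{2\kappa n}{\phi(u)}\,n\nu^{-4}\phi(u)^2\le10\gamma mp(u).$$

Given only the split, $E_3$ is a sum of the same kind with the same bound on $\Sigma$.

For either sum, the logarithm of the moment generating function at $\pm\lambda$ is at most $2\lambda^2e^{2\lambda}\Sigma$. Take $\lambda=(16/\eta)\min\{1,\sqrt{L/(mp(u))}\}$. If $\gamma$ is small in terms of $\eta$, this logarithm is at most $L$. So each of $|E_2|$ and $|E_3|$ is at most $2L/\lambda\le\eta m\Delta/8$, except with probability $2e^{-L}$.

Finally, Bernstein's inequality gives $|Z^*|\le2m\Delta$ except with probability $2e^{-L}$. On $\mathcal E$ we have $|m/\hat m-1|\le15\gamma$. Outside events of total probability $7e^{-L}$, it follows that

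$$m\,|\hat\rho(v,w)-\rho(C_v,C_w)|\le2|Z-Z^*|+15\gamma|Z^*|\le\big(\tfrac34\eta+30\gamma\big)m\Delta\le\eta m\Delta .\qquad∎$$

#### A.2.3 Small Sets Are Sparse

Let $\tau=\sigma\gamma\nu/(2\kappa)$ and $h_0=\tau n/(60\nu)$. Note that $h_0\ge8\varepsilon n$.

**Lemma 3.** *Whp, every set $U$ of at most $h_0$ nodes spans at most $\tau|U|/4$ edges.*

*Proof.* Let $k=\lfloor\tau/4\rfloor$. A violating set contains a minimal nonempty set $U$ that spans at least $k|U|$ edges. By minimality, each $U'\subseteq U$ touches at least $k|U'|$ of these edges. By Hall's theorem, each node of $U$ can be assigned $k$ incident edges of $G[U]$, with no edge assigned twice.

Fix $U$, and put $h=|U|$ and $x_i=h^{-1}\sum_{j\in U}P_{ij}/(2p_*)\le1$. The probability that such an assignment exists is at most

$$\prod_{i\in U}\frac{(2p_*hx_i)^k}{k!}\le\Big(\frac h{2h_0}\Big)^{kh}\prod_{i\in U}x_i^k. \tag{7}$$

For $h\le\sqrt n$, the sum of (7) over all $U$ of size $h$ is at most $(Nn^{-k/4})^h\le N^{-2h}$.

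Now let $h>\sqrt n$. Put $h_b=|U\cap C_b|$, and call $b$ *heavy* if $h_b\ge\sqrt h$. There are at most $N^{2\sqrt h}$ choices for the heavy leaves and their counts. Fix one choice and let $\xi_a=\sum_{b\text{ heavy}}(h_b/h)\phi_{ab}$. By (5), $\sum_a\xi_a\le1$. For $i\in C_a$, Jensen's inequality and (5) give

$$x_i^\theta\le\sum_b\frac{h_b}h\phi_{ab}\le\xi_a+n^{-1/4}.$$

Let $r=\lceil4/\alpha\rceil$. By Assumption 2 we have $k\ge r\theta$, so $x_i^k\le2^r(\xi_a+1/N)$. These upper bounds depend on $U$ only through the fixed choice, and their sum over $i\in V$ is at most $2^{r+1}\kappa n$. The sum of (7) over all $U$ of size $h$ is therefore at most

$$N^{2\sqrt h}\Big(\frac h{2h_0}\Big)^{kh}\frac{(2^{r+1}\kappa n)^h}{h!}\le N^{2\sqrt h}\Big(2^{1-k}\,\frac{e2^r\kappa n}{h_0}\Big)^h\le N^{2\sqrt h}2^{-h}.$$

Here we used that $n/h_0$ does not depend on $\Lambda$, while $k$ grows with it. Summing over $h$ completes the proof. ∎

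#### A.2.4 Proof of Lemma 1

Fix $r$ and drop it from the notation. All closures and cores are taken in $G[R]$. We use Lemma 3 only for subsets of $R$. Counting degrees gives the following consequence.

**(S)** *If $D\subseteq U\subseteq R$, $|U|\le h_0$, and every node of $U\setminus D$ has at least $\tau$ neighbors in $U$, then $|U|\le2|D|$.*

Fix a leaf $a$, and let $R_a=R\cap C_a$ and $\mu=|R_a|p(a)$. Then $\mu\ge\gamma\nu/(2\kappa)$, so $\tau\le\sigma\mu$.

*Step 1: a tail bound.* Let $b\ne a$, and let $Y$ be a sum of independent indicators. We claim that

$$\mathbb EY\le(1+\sigma)|R_a|p_{ab}\quad\Longrightarrow\quad\mathbb P\big(Y\ge(1-12\sigma)\mu\big)\le\psi_{ab}^{s+1}. \tag{8}$$

Put $x=p_{ab}/p(a)\le1-100\sigma$ and $t=(1-12\sigma)\mu$. Then $\mathbb EY\le t\sqrt x$. Chernoff's bound gives $\mathbb P(Y\ge t)\le(\sqrt x\,e^{1-\sqrt x})^t\le x^{c\gamma\nu}$ for some $c=c(\kappa)>0$. We also have $x\le2\kappa\phi_{ab}^{1/\theta}$. With $s'=4(s+1)$, it follows that

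$$x^{c\gamma\nu}\le(1-1/\kappa)^{c\gamma\nu-s'\theta}(2\kappa)^{s'\theta}\phi_{ab}^{s'}\le(\phi_{ab}/\nu)^{s'},$$

because $\theta\le\nu/\Lambda$ and $\Lambda$ is large. This proves (8).

*Step 2: the good event.* Let $D_0$ be the set of nodes whose degree in $G[R_a]$ differs from $\mu$ by more than $\sigma\mu$. If $|D_0|>\varepsilon n$, then some $U\subseteq R_a$ with $|U|\ge\varepsilon n/2$ has a degree sum that differs from $\mu|U|$ by more than $\sigma\mu|U|$. This sum has independent terms in $[0,2]$ and mean $(1-1/|R_a|)\mu|U|$. Bernstein's inequality and a union bound give

$$\mathbb P(|D_0|>\varepsilon n)\le2^{\kappa n+1}e^{-c'\sigma^2\mu\varepsilon n}\le e^{-n},$$

where $c'>0$ is an absolute constant.

Let $v$ be $a$ or an ancestor of $a$, other than the root. Let $X^v$ be the $(1-7\sigma)\mu$-closure of $R_a$ within $G[R\cap C_v]$. Let $O^v$ be the set of nodes of $R\setminus C_v$ with at least $(1-12\sigma)\mu$ neighbors in $X^v$. Given $G[R\cap C_v]$, the size of $O^v$ is a sum of independent indicators. If $|X^v|\le(1+\sigma)|R_a|$, then by (8) and (5) its mean is at most $\kappa n\sum_{b\notin\mathcal L_v}\psi_{ab}^{s+1}\le n\psi(v^-)^s$. By the counting bound, whp for all $a$ and $v$,

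$$|X^v|\le(1+\sigma)|R_a|\quad\Longrightarrow\quad|O^v|\le n\psi(v^-). \tag{9}$$

In particular $X^a=R_a$, so $|O^a|\le\varepsilon n$.

The event of the lemma is that (S), (9) and $|D_0|\le\varepsilon n$ hold for all $a$ and $v$. It does not involve the input. We work on this event from now on.

*Step 3: locating the anchor.* Take any $\varepsilon$-accurate input. Let $D=D_0\cup O^a\cup((\widehat C_a\triangle C_a)\cap R)$, and let $\bar D$ be its $\tau$-closure. Then $|\bar D|\le2|D|\le6\varepsilon n$. Otherwise, stopping the closure at size $2|D|+1$ would contradict (S).

Every node outside $\bar D$ has fewer than $\tau$ neighbors in $\bar D$. Hence, for every $U\subseteq R$ with $U\triangle R_a\subseteq\bar D$:

- each node of $R_a\setminus\bar D$ has between $(1-2\sigma)\mu$ and $(1+2\sigma)\mu$ neighbors in $U$;
- each node of $R\setminus(R_a\cup\bar D)$ has fewer than $(1-11\sigma)\mu$ neighbors in $U$.

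Taking $U=\widehat C_a\cap R$ gives $|\hat\mu-\mu|\le2\sigma\mu$. The closure in Algorithm 1 is thus taken at a level between $(1-11\sigma)\mu$ and $(1-7\sigma)\mu$. By induction it adds only nodes of $\bar D$, so $X\triangle R_a\subseteq\bar D$.

Taking $U=R_a\setminus\bar D$ shows that the degeneracy of $X$ is at least $(1-2\sigma)\mu$. Taking $U=X$ shows that a core of level above $(1+2\sigma)\mu$ lies inside $\bar D$. Such a core is empty, by (S) with no exceptional nodes. Therefore

$$(1-6\sigma)\mu\le k_a\le(1-2\sigma)\mu,\qquad S_a\triangle R_a\subseteq\bar D. \tag{10}$$

*Step 4: the anchor does not depend on the input.* Let $X'$ be the closure computed from the input $C_a$. Step 3 applies to it with the same $\bar D$. Fix $k\ge(1-6\sigma)\mu$, and let $U\subseteq\bar D$ be the part of the $k$-core of $X$ that lies outside $X'$. A node of $U$ has fewer than $(1-7\sigma)\mu$ neighbors in $X'$, and hence at least $\tau$ in $U$. By (S), $U$ is empty.

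The same holds with $X$ and $X'$ exchanged. So they have the same $k$-core for every $k\ge(1-6\sigma)\mu$, and they give the same $k_a$ and $S_a$.

*Step 5: contamination at each scale.* The induction of Step 3 also gives $X^v\subseteq R_a\cup\bar D$, so (9) applies. Let $U=S_a\setminus X^v\subseteq\bar D$. A node of $U\setminus O^v$ has fewer than $(1-7\sigma)\mu$ neighbors in $X^v$, whether or not it lies in $C_v$. By (10), it has at least $\tau$ neighbors in $U$. Then (S) gives

$$|S_a\setminus C_v|\le|U|\le2|O^v|\le2n\psi(v^-). \tag{11}$$

*Step 6: the confusion matrix.* Let $b\ne a$, and let $v$ be the child of $\operatorname{lca}(a,b)$ with $a\in\mathcal L_v$. By (10), (11) and (5), the expected number of neighbors in $S_a$ of a node of $C_b\setminus R$ is at most

$$|S_a|p_{ab}+2n\psi_{ab}p_*\le(|R_a|+7\varepsilon n)p_{ab}\le(1+\sigma)|R_a|p_{ab}.$$

By (8), this node reaches the threshold $k_a$ with probability at most $\psi_{ab}^{s+1}$. This bounds $M_{ab}$.

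For a node of $C_a\setminus R$, the expected number of neighbors in $S_a\cap R_a$ lies in $[(1-\sigma)\mu,\mu]$. By (10), it misses the threshold $k_a$ with probability at most $e^{-\sigma^2\mu/2}$. Hence $1-M_{aa}\le e^{-\sigma^2\mu/2}+\nu^{-4}\le1/\nu$. ∎

#### A.2.5 Proof of Lemma 2

By symmetry it suffices to treat $W^1$. The absolute row and column sums of $M^r-I$ are at most $2/\nu$, so $\|M^r-I\|\le\varepsilon$. Let $\Omega=\operatorname{diag}(|Q\cap C_b|)_b$ and $D_a=\operatorname{diag}(M^3_{ab})_b$. Independence of the labels gives

$$\mathbb ET=M^1\Omega(M^2)^\top,\qquad\mathbb ET_a=M^1D_a\Omega(M^2)^\top .$$

Thus $\|(\mathbb ET)^{-1}\|=O(1/n)$, and

$$H_a:=\mathbb ET_a\,(\mathbb ET)^{-1}=M^1D_a(M^1)^{-1},\qquad\|H_a\|\le1+3\varepsilon.$$

We use the matrix Bernstein inequality [Tro12, Theorem 1.6]. If $Z_i$ are independent centered $K\times K$ matrices of norm at most $2$, and both $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$ are at most $z$, then

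$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge x\Big)\le2K\exp\Big(-\frac{x^2}{2z+4x/3}\Big).$$

Each node of $Q$ contributes either $0$ or a matrix $e_be_c^\top$ to a table. The expected number of nodes with a given label is at most $2\kappa n$, so we may take $z=2\kappa n$. Hence whp all $K+1$ tables are within $n^{0.6}$ of their means. It follows that $\|T_aT^{-1}-H_a\|=O(n^{-0.4})$ for all $a$. With $t=\lceil\log N\rceil$,

$$\|(T_aT^{-1})^t-H_a^t\|\le t(1+4\varepsilon)^t\,O(n^{-0.4})=O(N^{5\varepsilon}n^{-0.4}).$$

On the other hand, in Euclidean norm,

$$e_a^\top H_a^t=M^1_{aa}(M^3_{aa})^t\,e_a^\top(M^1)^{-1}+O(\varepsilon^t),$$

where $M^1_{aa}(M^3_{aa})^t\ge N^{-2\varepsilon}$ and $\varepsilon^t\le1/N$. Since $\varepsilon\le\alpha/200$, we have $N^{7\varepsilon}n^{-0.4}=o(n^{-1/3})$. So row $a$ of $W^1$ is within $o(n^{-1/3})$ of $e_a^\top(M^1)^{-1}/((M^1)^{-1})_{aa}$. The entries of this vector other than the $a$-th are $O(\varepsilon)$, and its product with $M^1$ is a multiple of $e_a^\top$. The lemma follows. ∎

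### A.3 Proof of Proposition 1

Let $v$ minimize $g=\sqrt{p(v)}-\sqrt{p(v^-)}$ over the internal vertices other than the root. Since $K$ is bounded, $J$ has order $N^2g^2$, so $g=O(1/N)$. The corresponding gaps at the leaves are at least of order $\sqrt{p_*}\ge N^{-1/2}$.

Exchange the subtree rooted at $v1$ with the subtree rooted at the sibling of $v$, and lower $\sqrt{p(v)}$ by $g/2$. This gives an HSBM with a different tree, whose smallest gap is $g/2$. It satisfies Assumption 1 with $2\kappa$ for large $N$.

Each $\sqrt{p_{ab}}$ has changed by at most $g$. Since $p_*\le1/2$, the two laws of each edge have Hellinger affinity at least $1-g^2$. The two laws of $G$ thus have affinity at least $(1-g^2)^{N^2}$, which is bounded away from zero. Their total variation distance is therefore bounded away from one. ∎

### A.4 Proof of Proposition 2

Since $\bar\nu\ge\nu$, the hypothesis gives $\nu\ge\Lambda'$. By (2) it also gives $\theta\le\log_2\nu$. So Assumption 2 holds when $\Lambda'$ is large.

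We use two results of [BBK20]. Let $H$ be a real symmetric $\ell\times\ell$ matrix, with $\ell$ large, zero diagonal, and independent centered entries above the diagonal. Suppose that

$$\sum_j\mathbb EH_{ij}^2\le1,\qquad\mathbb EH_{ij}^2\le\ell^{-1/2},\qquad|H_{ij}|\le1/2.$$

- By their Theorem 2.5, for $\lambda\ge1$ the nonbacktracking matrix of $H$ has spectral radius below $\lambda$, except with probability $C\ell^{3-c\log\lambda}$. The constants $C,c>0$ are universal.
- By their Lemma 4.1, a real $\lambda\ge1$ is an eigenvalue of that matrix exactly when the matrix with diagonal entries $1+\sum_jH_{ij}^2/(\lambda^2-H_{ij}^2)$ and off-diagonal entries $-\lambda H_{ij}/(\lambda^2-H_{ij}^2)$ is singular.

The latter matrix tends to $I$ as $\lambda\to\infty$. It is therefore positive definite whenever $\lambda\ge2$ exceeds the spectral radius. Multiply it by $\lambda$, and bound the off-diagonal terms $H_{ij}^3/(\lambda^2-H_{ij}^2)$ by the diagonal matrix of their absolute row sums. Doing this for $H$ and $-H$ gives

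$$\pm H\preceq\lambda I+\operatorname{diag}\Big(\sum_j\frac{H_{ij}^2}{\lambda-|H_{ij}|}\Big)\preceq\lambda I+\operatorname{diag}\Big(\sum_jH_{ij}^2\Big). \tag{12}$$

Split $(A-\mathbb EA)/\sqrt{\bar\nu}$ into at most $1/\alpha$ matrices. The $k$-th keeps the pairs whose communities have a lowest common ancestor $u$ with $n^k\le|C_u|<n^{k+1}$. It is block diagonal with blocks of size below $\ell=n^{k+1}$, which we pad with zeros. Its entries have variance at most $p(u)/\bar\nu\le1/|C_u|\le\ell^{-1/2}$. For a large constant $\lambda=\lambda(\alpha)$, whp (12) holds for all blocks. Summing, we get

$$\pm(A-\mathbb EA)/\sqrt{\bar\nu}\preceq(\lambda/\alpha+1)I+\operatorname{diag}(\deg_i/\bar\nu).$$

Delete the nodes of degree above $4\kappa\bar\nu/\varepsilon$. Whp the degrees in each community sum to at most $2\kappa n\bar\nu$, so each community loses at most $\varepsilon n/2$ nodes. On the remaining nodes, $\|A-P\|\le C_1\sqrt{\bar\nu}$ for a constant $C_1=C_1(\alpha,\kappa,\varepsilon)$.

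We have $P=\sum_u(p(u)-p(u^-))\mathbb 1_{C_u}\mathbb 1_{C_u}^\top$, with $p(u^-)=0$ at the root. So the range of the trimmed $P$ is spanned by the indicators of the trimmed communities, and its $K$ nonzero eigenvalues are at least $\nu/(2\kappa^2)$. By Weyl's inequality, exactly $K$ eigenvalues of the trimmed $A$ exceed $C_1\sqrt{\bar\nu}$. By the Davis–Kahan theorem, the projection on their eigenvectors is within $\zeta=O(\sqrt{\bar\nu}/\nu)$, in operator norm, of the projection on that range.

Finally we apply [Sin16, Theorem 3.2]. Suppose that a $K$-dimensional subspace is within $\zeta$, in this sense, of the span of the indicators of $K$ disjoint sets. Then Sinop's polynomial-time algorithm returns $K$ sets that can be matched to them, so that every matched pair $S,S'$ satisfies $1-|S\cap S'|^2/(|S||S'|)=O(\zeta)$. The implied constant does not depend on $K$. For large $\Lambda'$ this gives $|S\triangle S'|\le\varepsilon n/2$, so the output is $\varepsilon$-accurate. ∎

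## Appendix B. Proofs for Section 4

Whp all communities have size $(1+o(1))N/K$, and we condition on this event. Assumption 1 then holds with $\alpha/2$. We write $g_q=\sqrt{p_q}-\sqrt{p_{q-1}}$.

### B.1 Proof of Theorem 3(i)

Given the unordered partition, the assignment of its blocks to the leaves is uniform. Fix $q$, and reveal all the sets $C_u$, without their indices, except those at depth $q$. Each of the $2^{q-1}$ vertices at depth $q-1$ has four known grandchildren, whose pairing is uniform among three possibilities. Reveal also one wrong pairing for each such vertex, chosen uniformly. This leaves $2^{q-1}$ independent tests between two equally likely pairings.

Each test involves two groups of node pairs. One has edge probability $p=p_q$ and the other $p'=p_{q-1}$, and the question is which is which. Adding independent observations can only help. We may therefore assume that both groups have size $M=(2+o(1))(N/2^{q+1})^2$.

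Let $\mathbb P_1,\mathbb P_2$ be the two laws. Since $p=o(1)$, their Hellinger affinity is

$$\mathcal A=\Big(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\Big)^{2M}=e^{-(2+o(1))J_q}.$$

Let $\mathbb Q=\sqrt{\mathbb P_1\mathbb P_2}/\mathcal A$. Under $\mathbb Q$, the two edge counts $X,X'$ are independent binomials with a common parameter at most $2\sqrt{pp'}$. The log-likelihood ratio is $Y=\lambda(X-X')$, where

$$\lambda=\log\frac{p(1-p')}{p'(1-p)}\le2\log\frac p{p'}.$$

Since $\sqrt{pp'}\log^2(p/p')\le4(\sqrt p-\sqrt{p'})^2$, we have $\mathbb E_{\mathbb Q}Y^2=O(J_q)$. By Jensen's inequality, the Bayes error of each test is

$$\frac12\sum\min\{\mathbb P_1,\mathbb P_2\}=\frac{\mathcal A}2\,\mathbb E_{\mathbb Q}e^{-|Y|/2}\ge\frac12\exp\Big(-(2+o(1))J_q-O(\sqrt{J_q})\Big)=:\pi_q .$$

Any estimator thus succeeds with probability at most $\exp(-2^{q-1}\pi_q)$.

If $\min_qJ_q$ is bounded along a subsequence, this probability stays away from one. Otherwise $\min_qJ_q\to\infty$, and along a subsequence there are depths $q$ with $2J_q\le(1-\delta)q\log2$, for some $\delta>0$. These depths tend to infinity, so $2^{q-1}\pi_q\to\infty$ and the success probability tends to zero. ∎

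### B.2 Proof of Theorem 3(ii)

Choose $\xi>0$ so small that $(1-4\sqrt\xi)(1+\delta)>1+\delta/2$ and $4\sqrt\xi\le1/3$. Apply Theorem 2 with $\eta=\xi/20$. It suffices to show that whp, for every $1\le q\le d-1$, the sibling matching of the vertices at depth $q+1$ is the unique maximizer of the total $\hat\rho$.

*Step 1: passing to the true densities.* Let $m=(1-o(1))(N/2^{q+1})^2$ be the smallest product of sizes of two such vertices. Use Theorem 2(ii) with $L=\min\{6J_q,\log^2N\}$ for each of the at most $2\cdot4^q$ pairs. Since $2J_q\ge q\log2$, we have $4^qe^{-6J_q}\le2^{-q/2}e^{-J_q}$. The failure probabilities therefore sum to $o(1)$ over all depths.

As $L/m\le7g_q^2$, whp every pair at depth $q+1$ satisfies

$$|\hat\rho-\rho|\le\eta\big(\sqrt{7p_q}\,g_q+7g_q^2\big)\le\frac\xi2(p_q-p_{q-1}).$$

Any other perfect matching differs from the sibling matching by disjoint alternating cycles. Such a cycle has $\ell\ge2$ sibling pairs and $\ell$ false pairs. Let $\bar p\le p_{q-1}$ be the average edge probability of its false pairs. If the sibling matching is not the unique maximizer, then some cycle satisfies

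$$\sum_{\text{sibling}}\rho-\sum_{\text{false}}\rho\le\xi\ell(p_q-\bar p). \tag{13}$$

*Step 2: a single cycle.* The $2\ell$ densities in (13) are independent. By convexity, a density with mean $p$ satisfies $\mathbb Ee^{\lambda m\rho}\le\exp(mp(e^\lambda-1))$ for every real $\lambda$. Put $z=\sqrt{\bar p/p_q}$ and $x=\max\{z,\xi\}$. Chernoff's bound with $\lambda=\log(1/x)$ shows that (13) has probability at most

$$\exp\Big(\ell m\big[-p_q(1-x)+\bar p\,(1/x-1)+\xi(p_q-\bar p)\log(1/x)\big]\Big).$$

The first two terms in the bracket sum to at most $-p_q(1-x)^2\le-(1-\xi)^2p_q(1-z)^2$. The third is at most $2\sqrt\xi\,p_q(1-z)^2$, because $\log(1/x)\le(1-x)/\sqrt x\le(1-z)/\sqrt\xi$. So (13) has probability at most

$$\exp\Big(-(1-4\sqrt\xi)\,\ell m\big(\sqrt{p_q}-\sqrt{\bar p}\big)^2\Big). \tag{14}$$

*Step 3: the union bound.* Define $t_q>0$ by $2(N/2^{q+1})^2t_q^2=(1+\delta)q\log2$, so that $g_q\ge t_q$ for all $q$. Suppose that $q\ge100$. Since $t_{q-i}=2^{-i}\sqrt{1-i/q}\;t_q$,

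$$\sqrt{p_{q-1}}-\sqrt{p_{q-5}}\ge t_{q-1}+\dots+t_{q-4}\ge0.9\,t_q .$$

Call a false pair *far* if its lowest common ancestor has depth at most $q-5$. If the cycle has $j$ far pairs, then

$$\sqrt{p_{q-1}}-\sqrt{\bar p}\ge\frac{p_{q-1}-\bar p}{2\sqrt{p_{q-1}}}\ge\frac j{2\ell}\big(\sqrt{p_{q-1}}-\sqrt{p_{q-5}}\big)\ge0.45\,\frac j\ell\,t_q .$$

For large $N$, the bound (14) is therefore at most $2^{-(1+\delta/2)q\chi}$, where $\chi=\frac\ell2(1+0.45j/\ell)^2$. We have $\chi\ge\ell/2\ge1$. We also have $\chi\ge j$, because $(1+0.45y)^2\ge2y$ on $[0,1]$.

To count the cycles, traverse each one so that it ends with a false pair, chosen to be far if $j\ge1$. There are at most $2^\ell$ patterns of far pairs. The starting vertex and each far step have at most $2^{q+1}$ choices. Every other false step has at most $32$ choices. The sibling steps and the closing step are forced. This gives at most $64^\ell2^{q\max\{j,1\}}$ cycles.

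For $q\ge q_0$, with $q_0$ large in terms of $\delta$, the probability that some cycle satisfies (13) is thus at most

$$\sum_{\ell\ge2}(\ell+1)\,64^\ell\,2^{-\delta q\ell/4}=O(2^{-\delta q/2}).$$

For $q<q_0$ there are boundedly many cycles, and by (14) each satisfies (13) with probability at most $e^{-J_q}=o(1)$. We sum over $q$, let $N\to\infty$, and then let $q_0\to\infty$. This completes the proof. ∎
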